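# ADMISSIBLE AND INADMISSIBLE BAYES ESTIMATORS FOR COUNTING PROCESSES

Claude

*Autonomous unpublished manuscript*

A Lévy process prior for the multiplicative intensity model is concentrated on pure jump functions, but its posterior mean is ordinarily used to estimate an absolutely continuous cumulative intensity. We ask whether it is admissible for that purpose. The loss is integrated squared error, the observation windows have a known distribution, and the prior has no fixed jumps and is Lipschitz in time. Suppose that an event removes its unit from risk for a fixed positive time, as with survival data and counters, and that one unit can be censored while another is still followed. Then every such posterior mean is inadmissible, including that of the beta process, while the Nelson–Aalen estimator is admissible. For Poisson data the beta process estimator is admissible and the Nelson–Aalen estimator is not. Among regular estimators of the same local form as the posterior means, we determine all those that are admissible for every design.

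*AMS subject classifications.* Primary 62C15; secondary 62C10, 60G55.

*Key words and phrases.* Admissibility, beta process, Lévy process, multiplicative counting process, Nelson–Aalen estimator.

## 1. Introduction.

In the multiplicative intensity model of Aalen (1978), a counting process $N$ has compensator $\int_0^tY(s)\,dA(s)$, where $Y$ is the number of units at risk and $A$ is unknown. Kim (1999), extending Hjort (1990), proved that pure jump Lévy processes are conjugate priors for $A$. One formula for the posterior mean then serves for survival data, Poisson processes and counters.

In applications $A$ is usually taken to be absolutely continuous, and these priors give no mass to such functions, apart from the zero function. Being a posterior mean therefore does not protect the estimator from being uniformly improved on the model of interest. This paper asks whether the Bayes estimators are admissible when the parameter space consists of absolutely continuous functions.

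The answer depends on a feature that the common formula ignores: whether an event takes its unit out of the risk set. Let $L$ be the time for which it does so. For integrated squared error loss and the priors specified in Section 2, we prove the following.

| | $L=0$ (Poisson data) | $L>0$ (survival data, counters) |
|---|---|---|
| Beta process estimator | admissible | inadmissible (a) |
| Other Lévy Bayes estimators | inadmissible (b) | inadmissible (a) |
| Nelson–Aalen estimator | inadmissible | admissible |

The distribution of the observation windows is known, and they are not all almost surely empty. The entries (a) require that one unit can be censored while another is still followed; two different fixed positive censoring times suffice. The entry (b) requires random windows under which every size of the risk set can occur near every time.

We also classify the estimators $\int b_Y(s)\,ds+\int w_Y(s)\,dN(s)$ whose coefficients are positive and Lipschitz, with $b_k$ strictly decreasing in $k$. For each $L$, those admissible in every design form one family indexed by two functions. For $L=0$ they are the beta process estimators. For $L>0$ they are the beta process posterior means of $-\sum_{s\le t}\log(1-\Delta A(s))$.

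The large sample results of Kim and Lee (2001, 2004) support a wide class of Lévy priors for survival data, the beta process among them. In finite samples, Cohen and Kuo (1985) proved admissibility of the empirical distribution function, and Meeden, Ghosh, Srinivasan and Vardeman (1989) that of the Kaplan–Meier estimator. Their parameter spaces contain discrete distributions, and the reduction to multinomial problems is not available here. Brown (1988) showed that discrete and continuous versions of an invariant estimation problem can have different answers. Admissible linear estimators of finitely many Poisson means were classified by Brown and Farrell (1985).

Dempsey and McCullagh (2014) characterized the homogeneous beta process by weak continuity of its predictions at ties. A harmonic recursion like theirs arises in our Theorem 3.4, as a consequence of admissibility. We also use the limiting Bayes method of Blyth (1951), the stepwise Bayes idea as in Meeden et al. (1989), and a separation argument of the kind in Stein (1955). That averaging over an ancillary design can affect admissibility is due to Brown (1990).

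Section 2 describes the model and gives two lemmas. The theorems are proved in Section 3 and applied in Section 4. Two constructions of priors are deferred to the Appendix. The time interval is $[0,1]$, and nondecreasing functions are identified with their measures.

## 2. Designs and local estimators.

Let $\mathscr A_0$ be the class of absolutely continuous nondecreasing functions on $[0,1]$ with $A(0)=0$. Fix a *locked time* $L\in[0,\infty]$. Unit $i$, $1\le i\le n$, is observed in a possibly empty window $W_i=(E_i,C_i]\subset(0,1]$. A *design* consists of $n$ and a known distribution $Q$ of $W=(W_1,\dots,W_n)$, not depending on $A$. Fixed windows are a special case.

Given $W$, the counting processes $N_i$ are independent with compensators $\int Y_i\,dA$, where
$$Y_i(s)=I(s\in W_i)\,I\{N_i\text{ has no jump in }[s-L,s)\}.$$
Put $N=\sum N_i$ and $Y=\sum Y_i$. Let $P_A$ be the law of the data $(W,N_1,\dots,N_n)$, and write $P_*$ for this law when $A(t)=t$. Then
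$$\frac{dP_A}{dP_*}=\exp\Big\{\int_0^1Y\,ds-\int_0^1Y\,dA\Big\}\prod_{s:\,\Delta N(s)=1}A'(s).\tag{2.1}$$

An estimator $\hat A$ is a statistic with values in $L^2[0,1]$, and its risk is $R(A,\hat A)=\mathrm E_A\|\hat A-A\|^2$. Admissibility always refers to the parameter space $\mathscr A_0$.

REMARK. Nothing changes if estimators must be nonnegative and nondecreasing, since projection on this closed convex cone does not increase the loss. Nor does it matter whether censoring times are recorded for subjects who have died. By (2.1), $(N,Y)$ is sufficient, so any improvement can be made a function of $(N,Y)$ by the Rao–Blackwell theorem.

Consider a Lévy process prior whose jump measure has compensator $dF_s(x)\,ds$ on $[0,1]\times(0,1]$, and put
$$m_k(s)=\int x(1-x)^k\,dF_s(x),\qquad k\ge0.$$
We assume throughout:

**(P)** $F_s((0,1))>0$ for every $s$, and each $m_k$ is finite and Lipschitz on $[0,1]$.

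By Theorem 3.3 of Kim (1999), the posterior mean for data without ties is
$$\hat A_F(t)=\int_0^tm_{Y(s)}(s)\,ds+\int_0^t\Big(1-\frac{m_{Y(s)}(s)}{m_{Y(s)-1}(s)}\Big)\,dN(s).\tag{2.2}$$
Ties have probability zero when $A\in\mathscr A_0$.

More generally, a *local rule* consists of nonnegative Lipschitz functions $b_0,b_1,\dots$ and $w_1,w_2,\dots$ on $[0,1]$. In each design it defines the estimator
$$\hat A(t)=\int_0^tb_{Y(s)}(s)\,ds+\int_0^tw_{Y(s)}(s)\,dN(s).$$
The rule is *regular* if $b_k>b_{k+1}$ and $w_{k+1}>0$ everywhere, for all $k\ge0$. Under (P), the rule (2.2) is regular.

For Lipschitz functions $a\ge0$ and $c$, let $\hat A_{a,c}$ be the local rule with
$$w_k=\frac1{c+k},\qquad b_k=\begin{cases}a/(c+k),&L=0,\\[2pt] a\sum_{i>k}(c+i)^{-2},&L>0.\end{cases}\tag{2.3}$$
We require $c>0$ on $[0,1]$ if $L=0$, and $c>-1$ on $[0,1]$ if $L>0$.

For $L=0$ and $a>0$, this is (2.2) for the beta process $dF_s=a x^{-1}(1-x)^{c-1}dx$. For $L>0$ and $a>0$, Kim's theorem shows that it is the posterior mean of $-\sum_{s\le t}\log(1-\Delta A(s))$ for $dF_s=ax^{-1}(1-x)^{c}dx$. For $L>0$, $\hat A_{0,0}$ is the Nelson–Aalen estimator $\int dN/Y$.

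A *test function* is a data-dependent Lipschitz function $G$ on $[0,1]$ with $G(1)=0$. For a given local estimator $\hat A$, write
$$\Gamma_A(G)=\mathrm E_A\int_0^1G\,d(A-\hat A).$$

LEMMA 1. *Suppose that there are constants $\gamma,\kappa>0$ and finite numbers $p_A\ge0$, not all zero, such that*
$$\Gamma_A(G)\ge\gamma p_A,\qquad \mathrm E_A\|G'\|^2\le\kappa p_A,\qquad A\in\mathscr A_0.$$
*Then $\hat A$ is inadmissible, and*
$$R(A,\hat A-(\gamma/\kappa)G')\le R(A,\hat A)-\gamma^2p_A/\kappa.$$

PROOF. Integration by parts gives $\langle G',A-\hat A\rangle=-\int G\,d(A-\hat A)$. Hence
$$R(A,\hat A-\varepsilon G')=R(A,\hat A)-2\varepsilon\Gamma_A(G)+\varepsilon^2\mathrm E_A\|G'\|^2.$$
Take $\varepsilon=\gamma/\kappa$. □

The next inequality uses the continuity of $A$. It says that, on average, $A$ has at least as much mass just after a first event as just before it.

Let $\chi\ge0$ be Lipschitz with compact support in $(u,v)$, and let $\tau>0$. Define
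$$\beta(s,t)=\min\{\chi(s),\chi(t)\}\,(1-|s-t|/\tau)_+$$
and
$$K(s,t)=\begin{cases}\chi(s)-\beta(s,t)/2,&s\le t,\\ \beta(s,t)/2,&s\ge t.\end{cases}$$
The two expressions agree on the diagonal, so $K$ is Lipschitz. It vanishes whenever $\chi(s)=0$.

LEMMA 2. *Let $A\in\mathscr A_0$, and let $T\in(u,v]$ satisfy $\Pr\{T>t\}=S(t)=e^{-(A(t)-A(u))}$ for $u\le t<v$. Then*
$$\mathrm E\int K(s,T)\,dA(s)\ge\mathrm E\chi(T).$$

PROOF. On $(u,v)$ the law of $T$ is $S\,dA$, so
$$\mathrm E\int\chi(s)I(s<T)\,dA(s)=\int\chi S\,dA=\mathrm E\chi(T).$$
The diagonal is null for $A\otimes A$, the function $\beta$ is symmetric, and $\beta(\cdot,v)=0$. The difference between the two sides of the assertion is therefore
$$\frac12\iint_{u<t<s<v}\beta(s,t)\{S(t)-S(s)\}\,dA(t)\,dA(s)\ge0.\qquad\square$$

## 3. Admissibility.

We begin with the negative result for the Bayes estimators. The proof constructs a better estimator.

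THEOREM 3.1. *Let $L>0$, and suppose that*
$$Q\{\max(E_i,E_j)<C_j<C_i\text{ for some }i,j\}>0.\tag{3.1}$$
*For every prior satisfying* (P), *there is an estimator whose risk is at most that of $\hat A_F$ on $\mathscr A_0$, and is smaller at every strictly increasing $A\in\mathscr A_0$.*

PROOF. First let the windows be fixed, with $\max(E_1,E_2)<C_2<C_1$. Put $u=C_2$ and $v=u+\eta$. Here $\eta>0$ is so small that $2\eta<L$, $u-\eta>\max(E_1,E_2)$, and no window has an endpoint in $(u,v]$. Let $k$ be the number of units other than unit 1 whose windows contain $(u,v]$.

Let $\Omega_1$ be the event that unit 2 has its first event in $(u-\eta,u]$, unit 1 has no event up to $u$, and units $3,\dots,n$ have no event up to $v$. Define $\Omega_0$ by interchanging units 1 and 2. Both units are observed on $(u-\eta,u]$, and an event there locks its unit beyond $v$. Thus $\Omega_0$ and $\Omega_1$ have the same probability $p_A$, and
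$$\mathrm E_A[\hat A_F(u);\Omega_0]=\mathrm E_A[\hat A_F(u);\Omega_1].\tag{3.2}$$

Write $\lambda=m_k$ and $w=1-m_{k+1}/m_k$. Both are positive and Lipschitz. On $\Omega_0$ we have $d\hat A_F=\lambda\,ds$ on $(u,v]$. On $\Omega_1$, let $T$ be the first event time of unit 1, truncated at $v$. Given $\Omega_1$, it has the law in Lemma 2. Since $m_{k+1}=\lambda(1-w)$, the restriction of $\hat A_F$ to $(u,v)$ is $\mu_T$, where
$$\mu_t(ds)=\lambda(s)\,ds+w(s)\{\delta_t(ds)-I(s\le t)\lambda(s)\,ds\},\qquad s\in(u,v).$$

Let $\chi$ be the tent function of height 1 on the middle third of $(u,v)$, and put
$$q(t)=\chi(t)-\int K(s,t)\,\mu_t(ds),\qquad u\le t\le v.$$
This function is Lipschitz, and it is constant to the right of the support of $\chi$. Since $K(t,t)=\chi(t)/2$, we have, uniformly in $t$,
$$q(t)=\chi(t)\{1-w(t)/2\}-\int_u^t\chi(1-w)\lambda\,ds+O(\tau).$$
Let $\mathrm E^0$ denote expectation when $T$ has survival function $S^0(t)=\exp(-\int_u^t\lambda\,ds)$ for $t<v$. Then
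$$\gamma:=\mathrm E^0q(T)=\frac12\int_u^v\chi w\lambda S^0\,ds+O(\tau).$$
Fix $\tau$ so small that $\gamma>0$.

The function $r(t)=\mathrm E^0[q(T)\mid T>t]$ satisfies $r(u)=\gamma$ and $r'=\lambda(r-q)$, and it equals $q$ near $v$. Hence $g=(q-r)/w$ is Lipschitz and vanishes near $v$. Moreover,
$$\int g\,d\mu_t-\int_u^vg\lambda\,ds=q(t)-r(t)+\int_u^tr'\,ds=q(t)-\gamma.\tag{3.3}$$
Extend $g$ by $g(u)$ on $[0,u]$ and by $0$ on $[v,1]$, and define the test function
$$G(s)=I_{\Omega_1}\{K(s,T)+g(s)\}-I_{\Omega_0}\,g(s).$$

The contribution of $[0,u]$ to $\Gamma_A(G)$ vanishes by (3.2). The two terms containing $\int_u^vg\,dA$ also cancel. Lemma 2 and (3.3) now give, when $p_A>0$,
$$\begin{aligned}\Gamma_A(G)&=p_A\,\mathrm E_A\Big[\int K(s,T)\{dA(s)-\mu_T(ds)\}-\{q(T)-\gamma\}\,\Big|\,\Omega_1\Big]\\&\ge p_A\,\mathrm E_A[q(T)-\{q(T)-\gamma\}\mid\Omega_1]=\gamma p_A.\end{aligned}$$
Also $G'$ is bounded and vanishes off $\Omega_0\cup\Omega_1$. So Lemma 1 applies, and $p_A>0$ when $A$ is strictly increasing.

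For random windows, make this improvement conditionally on $W$ on the event in (3.1). It is measurable in $W$ if we use the first eligible pair of units and the largest eligible $\eta$ and $\tau$ in $\{2^{-1},2^{-2},\dots\}$. □

For the positive results we approximate $\hat A_{a,c}$ by posterior means of priors on $\mathscr A_0$. For a prior $\Pi_M$, write $\mathrm E_M$ for joint expectation, $\bar A_M$ for the posterior mean and $f_M$ for the marginal density of the data with respect to $P_*$.

LEMMA 3. *Fix $L$, a design, and $a,c$ as in* (2.3) *with $a>0$. For all large integers $M$ there are priors $\Pi_M$ on $\mathscr A_0$, with $\mathrm E_MA(1)^2<\infty$, having the following properties.*

(i) $\mathrm E_M\|\bar A_M-\hat A_{a,c}\|^2\to0$.

(ii) $\liminf_Mf_M>0$ *almost surely under $P_*$.*

(iii) *Let $L>0$, and add the subscript $\varepsilon$ when $a\equiv\varepsilon\in(0,1]$. There are statistics $R_M\in\{0,\dots,r_*\}$, not depending on $\varepsilon$, such that*
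$$\kappa^{-1}\varepsilon^{R_M}f_{M,1}\le f_{M,\varepsilon}\le\kappa\,\varepsilon^{R_M}f_{M,1}.$$
*The constants $r_*$ and $\kappa$ do not depend on $M$ or $\varepsilon$.*

The proof is given in Section A.1.

THEOREM 3.2. *In every design, $\hat A_{a,c}$ is admissible if $a>0$ on $[0,1]$. It is also admissible if $L>0$ and $a\equiv0$. In particular, the Nelson–Aalen estimator is admissible when $L>0$.*

PROOF. Suppose that the risk of $\hat A_{a,c}+\phi$ is at most that of $\hat A_{a,c}$. Then
$$\mathrm E_A\|\phi\|^2\le2\mathrm E_A\langle\phi,A-\hat A_{a,c}\rangle,\qquad A\in\mathscr A_0.\tag{3.4}$$
In particular $\mathrm E_A\|\phi\|^2\le4R(A,\hat A_{a,c})$, which is integrable under the priors of Lemma 3.

Let $a>0$. Integrating (3.4) and applying the Cauchy–Schwarz inequality, we obtain
$$\int\|\phi\|^2f_M\,dP_*\le4\mathrm E_M\|\bar A_M-\hat A_{a,c}\|^2\to0.$$
By (ii) and Fatou's lemma, $\phi=0$ almost surely under $P_*$, and hence under every $P_A$.

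Now let $L>0$ and $a\equiv0$. Integration of (3.4) gives
$$\mathrm E_{M,\varepsilon}\|\phi\|^2\le2\mathrm E_{M,\varepsilon}\langle\phi,\bar A_{M,\varepsilon}-\hat A_{0,c}\rangle.$$
We have $\|\hat A_{\varepsilon,c}-\hat A_{0,c}\|\le\kappa_1\varepsilon$ for a constant $\kappa_1$. By (i), for each fixed $\varepsilon$ the left side is bounded as $M\to\infty$, and
$$\mathrm E_{M,\varepsilon}\|\phi\|^2\le2\kappa_1\varepsilon\,\mathrm E_{M,\varepsilon}\|\phi\|+o(1).$$
Put $\Phi_r=\limsup_M\mathrm E_{M,1}[\|\phi\|^2;R_M=r]$, which is finite. By (iii),
$$\varepsilon^r\Phi_r\le\kappa_2\sum_{i=0}^{r_*}\varepsilon^{i+1}\Phi_i^{1/2}$$
for all $r$ and $\varepsilon$, with $\kappa_2$ not depending on $\varepsilon$. If $r$ were the smallest index with $\Phi_r>0$, division by $\varepsilon^r$ would give a contradiction as $\varepsilon\to0$. Thus $\mathrm E_{M,1}\|\phi\|^2\to0$, and Fatou's lemma applies as before. □

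We turn to the converse, first for $L=0$. In this case $Y$ is a function of $W$. Call a design *rich* if every $s\in(0,1)$ lies in an open interval $J$ such that $Q\{Y\equiv y\text{ on }J\}>0$ for $y=0,\dots,n$.

THEOREM 3.3. *Let $L=0$.*

(i) *In a rich design, a regular local rule is admissible if and only if its coefficients with index at most $n$ are those of some $\hat A_{a,c}$ with $a>0$. In particular, $\hat A_F$ is admissible if and only if it coincides with a beta process estimator.*

(ii) *The Nelson–Aalen estimator is inadmissible in every design in which some window is nonempty with positive probability.*

PROOF. (i) Sufficiency follows from Theorem 3.2. For necessity, take an interval $J$ as in the definition, distinct $y,z\in\{0,\dots,n\}$, and $f\in\{0,1\}$ with $f\le\min(y,z)$. Put
$$e_y=1-(y-f)w_y,\qquad \xi_y=\frac{I(Y\equiv y\text{ on }J)}{Q\{Y\equiv y\text{ on }J\}}\,(1-f/y)^{N(J)}.$$
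Here $e_0=1$, $0^0=1$, and the last factor is 1 when $f=0$. Given $Y\equiv y$ on $J$, the process $N$ is Poisson on $J$ with mean measure $yA$. Hence $\mathrm E_A\xi_y=e^{-fA(J)}$ and, for bounded $g$ supported in $J$,
$$\mathrm E_A\Big[\xi_y\int g\,d(A-\hat A)\Big]=e^{-fA(J)}\Big\{\int ge_y\,dA-\int gb_y\,ds\Big\}.$$

For Lipschitz $g$ with compact support in $J$, take $G=g(\xi_ye_z-\xi_ze_y)$. The integrals with respect to $A$ cancel, leaving
$$\Gamma_A(G)=e^{-fA(J)}\int g(b_ze_y-b_ye_z)\,ds.$$
Since $\xi_y$ and $\xi_z$ are nonnegative and bounded, $\mathrm E_A\|G'\|^2\le\kappa e^{-fA(J)}$. By Lemma 1, admissibility forces $b_ze_y=b_ye_z$ on $J$, and so on $[0,1]$.

The choice $z=f=0$ gives $b_y=b_0(1-yw_y)$. For $y,z\ge1$, subtracting the identities for $f=1$ and $f=0$ gives $b_zw_y=b_yw_z$. With $a=b_1/w_1$ and $c=a/b_0$, these relations are (2.3).

(ii) We use the theorem of Peng (1975); see also Ghosh, Hwang and Tsui (1983). There is a function $\psi:\{0,1,\dots\}^3\to\mathbb R^3$, not identically zero, such that
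$$\mathrm E|X+\psi(X)-\mu|^2\le\mathrm E|X-\mu|^2$$
whenever $X$ has independent Poisson coordinates with mean vector $\mu$.

Condition on windows that are not all empty. Choose a rational interval on which $Y$ equals a constant $y\ge1$. Inside it take Lipschitz functions $g_1,g_2,g_3$ with disjoint compact supports, where $g_i=1$ on a nondegenerate interval $J_i$. Put $X_i=N(J_i)$ and $G=\sum_i\psi_i(X)g_i$. The events outside $\bigcup J_i$ are independent of $X$, so
$$\Gamma_A(G)=y^{-1}\mathrm E_A[\psi(X)\cdot(\mathrm E_AX-X)]\ge(2y)^{-1}\mathrm E_A|\psi(X)|^2.$$
Apply Lemma 1 conditionally on $W$, with $p_A=\mathrm E_A|\psi(X)|^2$. □

For $L>0$ the converse is less direct. Although the data have no ties, we shall see that an admissible rule must behave like a posterior mean at tied data too.

Fix $0\le u<v\le1$ with $v-u<L$. For $x\in[u,v]^j$, let $x_{(1)}\le\dots\le x_{(j)}$ be the ordered coordinates, and let $y(s)=\#\{i:x_i\ge s\}$. Define a measure on $[u,v)$ by
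$$D_x(ds)=b_{y(s)}(s)\,ds+\sum_{i:\,x_{(i)}<v}w_{j-i+1}(x_{(i)})\,\delta_{x_{(i)}}(ds).$$
Thus tied events are treated as occurring in immediate succession. For a distribution $H$ on $[u,v]$, let $A_H$ be the image of the measure $dp/(1-p)$ on $(0,1)$ under the quantile function $H^{-1}$. We write $D_x(g)$ and $A_H(g)$ for integrals.

LEMMA 4. *Let $L>0$, and suppose that a local rule is admissible in every design. Then there is a random distribution $H$ on $[u,v]$ with the following properties. Let $X_1,X_2,\dots$ be i.i.d. from $H$ given $H$, and put $X^j=(X_1,\dots,X_j)$ and $D_j=D_{X^j}$.*

(i) *For $j\ge0$ and bounded Borel $f$,*
$$\mathrm E\int f(X^j,s)\,D_{j+1}(ds)=\mathrm E\int f(X^j,s)\,D_j(ds).$$

(ii) *For $j\ge1$ and Lipschitz $g$ with compact support in $(u,v)$, the variable $A_H(g)I(X_1=v)$ is integrable, and its conditional expectation given $X^j$ is $D_j(g)I(X_1=v)$.*

The proof is given in Section A.2.

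THEOREM 3.4. *Fix $L\in[0,\infty]$. A regular local rule is admissible in every design if and only if it is $\hat A_{a,c}$ for some $a>0$ and $c$ as in* (2.3).

PROOF. Sufficiency is Theorem 3.2. For $L=0$, necessity follows from Theorem 3.3, since the functions $a$ and $c$ found there do not depend on $n$. Let $L>0$, and take $u,v$ and $H$ as in Lemma 4. Put
$$h_k=(b_k-b_{k+1})/w_{k+1}>0.$$

We first find the law of $Z=X_{j+1}$ given $X^j=x$. Away from the coordinates of $x$, the measure $D_{(x,Z)}-D_x$ equals
$$w_{y(s)+1}(s)\{\delta_Z(ds)-h_{y(s)}(s)I(Z\ge s)\,ds\}.$$
At a coordinate $s<v$ of $x$, write $y=y(s)$ and $y'=\#\{i:x_i>s\}$. The mass of $D_{(x,Z)}-D_x$ at this point is
$$w_{y+1}(s)I(Z\ge s)-w_{y'+1}(s)I(Z>s).$$
Lemma 4(i) therefore gives, for almost all $x$,
$$\Pr\{Z\in ds\mid x\}=h_{y(s)}(s)\Pr\{Z\ge s\mid x\}\,ds\tag{3.5}$$
on $[u,v)$ away from the coordinates of $x$, and
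$$w_{y'+1}(s)\Pr\{Z>s\mid x\}=w_{y+1}(s)\Pr\{Z\ge s\mid x\}\tag{3.6}$$
at each coordinate $s<v$. By (3.5) and induction, $\Pr\{X_1=\dots=X_k=v\}>0$ for every $k$.

Next we use exchangeability. Let $\mu_k$ be the probability measure restricted to the event $\{X_1=\dots=X_k=v\}$, and let $X,X',X''$ be the next three coordinates. By (3.5), $X$ has a positive density on $[u,v)$ under $\mu_k$. Put $\pi_k(s)=\mu_k(X\ge s,X'\ge s)>0$. Applying (3.5) with $Z=X$ gives
$$\begin{aligned}\mu_k(X\in ds,\,X'>s)&=h_{k+1}\pi_k\,ds,\\ \mu_k(X\in ds,\,X'\ge s)&=\mu_k(X\in ds)-\mu_k(X\in ds,\,X'<s)=h_k\pi_k\,ds.\end{aligned}\tag{3.7}$$
Now (3.6) with $Z=X'$ yields $w_{k+1}h_{k+1}=w_{k+2}h_k$ almost everywhere, and by continuity on $[u,v]$. With $a=h_0/w_1$, we conclude that
$$h_k=aw_{k+1},\qquad b_k-b_{k+1}=aw_{k+1}^2.\tag{3.8}$$

Consider the three measures
$$\begin{aligned}\nu_0(ds)&=\mu_k(X\in ds,\,X'\ge s,\,X''\ge s),\\ \nu_1(ds)&=\mu_k(X\in ds,\,X'>s,\,X''\ge s),\\ \nu_2(ds)&=\mu_k(X\in ds,\,X'>s,\,X''>s).\end{aligned}$$
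They have positive densities on $[u,v)$, since they dominate the law of $X$ under $\mu_{k+2}$. Apply (3.6) with $Z=X''$, first on $\{X'>X\}$ and then on $\{X'=X\}$. This gives
$$w_{k+2}\nu_2=w_{k+3}\nu_1,\qquad w_{k+1}(\nu_1-\nu_2)=w_{k+3}(\nu_0-\nu_1).$$
Apply it also with $Z=X'$, once without conditioning on $X''$ and once on $\{X''<X\}$. Subtraction gives $w_{k+1}\nu_1=w_{k+2}\nu_0$. Eliminating the three measures, we find
$$\frac1{w_{k+1}}+\frac1{w_{k+3}}=\frac2{w_{k+2}}.$$
Thus $w_k=1/(c+\sigma k)$ on $[u,v]$, with Lipschitz functions $c$ and $\sigma\ge0$. By (3.8), $a\sum_kw_k^2\le b_0$. Hence $\sigma>0$ and
$$b_k=b_\infty+a\sum_{i>k}(c+\sigma i)^{-2}$$
for a continuous function $b_\infty$.

It remains to prove that $\sigma=1$ and $b_\infty=0$. Let $g$ be as in Lemma 4(ii), and work on $\{X_1=v\}$, where $H\{v\}>0$ almost surely. Since $H$ is determined by the whole sequence, martingale convergence gives $D_j(g)\to A_H(g)$. On the other hand, if $H_j$ is the empirical distribution of $X^j$, the atoms of $D_j$ contribute
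$$\int_0^1\frac{j\,g(H_j^{-1}(p))}{c(H_j^{-1}(p))+\sigma(H_j^{-1}(p))(j-\lceil jp\rceil+1)}\,dp$$
to $D_j(g)$. For large $j$ the integrand is uniformly bounded and vanishes for $p>1-H\{v\}/2$. Also $H_j^{-1}\to H^{-1}$ almost everywhere, and $y(s)\to\infty$. Therefore
$$D_j(g)\to A_H(g/\sigma)+\int gb_\infty\,ds.$$
Using a countable determining family of functions $g$, we obtain, almost surely on $\{X_1=v\}$,
$$(1-1/\sigma)\,dA_H=b_\infty\,ds\quad\text{on }(u,v).\tag{3.9}$$

By (3.7) and (3.8),
$$\mu_1(X=X'\in ds)=a(w_2-w_3)\pi_1\,ds,$$
and this density is positive. So, for any subinterval of $(u,v)$, there is positive probability that $X_1=v$ and $H$ has an atom in that subinterval. Such a point is an atom of $A_H$, and (3.9) forces $\sigma=1$ there. By continuity $\sigma\equiv1$, and then $b_\infty\equiv0$.

The functions $a=h_0/w_1$ and $c=1/w_1-1>-1$ do not depend on the interval $[u,v]$, and such intervals cover $[0,1]$. This proves (2.3). □

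REMARK. Let $L>0$, and suppose that the posterior mean of $-\sum_{s\le t}\log(1-\Delta A(s))$ under a Lévy prior is a regular local rule. Its coefficients $b_k=\int-\log(1-x)(1-x)^k\,dF_s(x)$ determine $F_s$, by uniqueness in the Hausdorff moment problem. Hence this rule is admissible in every design if and only if the prior is a beta process.

## 4. Examples.

EXAMPLE 1. *Right-censored survival data.* Take $L=\infty$ and $E_i=0$. Condition (3.1) holds for fixed censoring times with at least two different values in $(0,1]$. It also holds for $n\ge2$ i.i.d. censoring times with a known nondegenerate law on $(0,1]$. In these cases Hjort's estimator
$$\int_0^t\frac{a\,ds+dN}{c+Y}$$
is inadmissible for all positive Lipschitz $a$ and $c$. By Theorem 3.2, the Nelson–Aalen estimator and
$$\int_0^ta\sum_{i>Y}(c+i)^{-2}\,ds+\int_0^t\frac{dN}{c+Y}\tag{4.1}$$
are admissible. The estimator (4.1) has the same jumps as Hjort's, and its drift lies between $a/(c+Y+1)$ and $a/(c+Y)$. We do not claim that (4.1) dominates Hjort's estimator; the dominating estimator is the one in Theorem 3.1.

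EXAMPLE 2. *Delayed entry.* Take $L=\infty$ and general entry times, each subject being alive at entry. The conclusions of Example 1 hold as soon as, with positive probability, one nonempty window ends in the interior of another.

EXAMPLE 3. *Poisson processes, with or without censoring.* Take $L=0$. The beta process estimator is admissible in every design. It is also the estimator obtained from the weighted gamma priors of Lo (1982, 1992).

If $E_i=0$ and the $C_i$ are i.i.d. with support $[0,1]$, the design is rich. Then $\hat A_F$ is admissible exactly when $1/m_0(s),\dots,1/m_n(s)$ form an arithmetic progression for every $s$. This always holds for $n=1$. It holds for all $n$ only for the beta process, since the $m_k(s)$ determine $F_s$.

EXAMPLE 4. *Counter model.* Take a fixed locked time $0<L<\infty$, with counters started at time 0 and switched off at positive times that are not all equal. However small $L$ is, the Nelson–Aalen estimator is admissible and the beta process estimator is inadmissible. At $L=0$ both statements are reversed.

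REMARK. The admissibility statements hold for every $Q$, so they remain true when $Q$ is unknown. The improvement in Theorem 3.1 needs either the complete windows or their distribution. We have not decided the admissibility of $\hat A_F$ when neither is available, or in designs with $L>0$ that violate (3.1), such as an uncensored sample of fixed size. We also make no claim that the reduction in risk is large.

## APPENDIX

### A.1. Proof of Lemma 3.

Put $\omega(\theta)=\theta$ if $L=0$, and $\omega(\theta)=e^\theta-1$ if $L>0$. Define
$$\rho_s(d\theta)=e^{-c(s)\theta}\,d\theta/\omega(\theta),\qquad\theta>0.$$
In both cases the coefficients (2.3) satisfy $b_k(s)=a(s)\int\theta e^{-k\theta}\rho_s(d\theta)$. Below, $\kappa$ denotes constants not depending on $M$.

Let $t_j=j/M$ and $J_j=(t_{j-1},t_j]$, with $1/M<L$ if $L>0$. Let $\theta_1,\dots,\theta_M$ be independent. The law of $\theta_j$ equals $M^{-1}a(t_j)\rho_{t_j}$ on $(1/M,\infty)$ and has its remaining mass at 0. This is possible for large $M$, since the first part has mass $O(M^{-1}\log M)$. We have
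$$\mathrm E(\theta_j+\theta_j^2)\le\kappa/M.\tag{A.1}$$
The prior $\Pi_M$ is the law of the function $A\in\mathscr A_0$ given, for $0\le z\le1$, by
$$A(t_{j-1}+z/M)-A(t_{j-1})=\begin{cases}z\theta_j,&L=0,\\-\log\{1-z(1-e^{-\theta_j})\},&L>0.\end{cases}$$
The process $N$ can be realized as a thinning of a Poisson process with mean function $nA$. So (A.1) shows that $\mathrm E_MA(1)^2$ and $\mathrm E_MN(1)^2$ are bounded.

By (2.1), the likelihood is $\exp(\int Y\,ds)\prod_j\ell_j(\theta_j)$, where
$$\ell_j(\theta_j)=\exp\Big(-\int_{J_j}Y\,dA\Big)\prod_{s\in J_j:\,\Delta N(s)=1}A'(s).$$
The $\theta_j$ are therefore independent a posteriori. Let $\bar\theta_j$ be their posterior means, and put $r_j=N(J_j)$.

Call a cell $J_j$ *exceptional* if its closure contains an endpoint of a window or, when $L>0$, the end of a locked period. Let $I_j$ be the indicator of this event. We have $\sum_jI_j\le\kappa$, because $N(1)\le n(1+1/L)$ when $L>0$. Moreover $I_j$ is determined by $W$ and the events before $t_{j-1}$, so it is independent of $\theta_j$.

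In a nonexceptional cell with $y$ units initially at risk and $r$ events, direct substitution gives
$$\ell_j(\theta)=M^r\omega(\theta)^re^{-y\theta}.\tag{A.2}$$
If $r=0$, it follows that $\bar\theta_j=M^{-1}b_y(t_j)+O(M^{-2})$.

If $r\ge1$, the posterior density of $\theta_j$ is proportional to $\omega(\theta)^{r-1}e^{-(c(t_j)+y)\theta}$ on $(1/M,\infty)$. Without the truncation, this is the density of a sum of $r$ independent exponential variables with rates $c(t_j)+Y(s)$, where $s$ runs over the events in the cell. This is immediate for $L=0$. For $L>0$ it follows from
$$\int_0^\infty(e^\theta-1)^{r-1}e^{-z\theta}\,d\theta=\frac{(r-1)!}{z(z-1)\cdots(z-r+1)},\qquad z>r-1.$$
The rates are bounded away from zero and infinity. Thus the sum has mean at most $\kappa r$, and lies below $1/M$ with probability at most $\kappa/M$. The truncation changes its mean by $O(r/M)$.

Since $a$ and $c$ are Lipschitz, every nonexceptional cell satisfies
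$$|\bar\theta_j-\hat A_{a,c}(J_j)|\le\kappa(M^{-2}+r_j/M).$$
Consequently,
$$\Delta:=\max_j|\bar A_M(t_j)-\hat A_{a,c}(t_j)|\le\frac{\kappa(1+N(1))}M+\sum_jI_j(\bar\theta_j+\kappa r_j).$$
By Jensen's inequality, independence and (A.1),
$$\mathrm E_M[I_j\bar\theta_j^2]\le\mathrm E_M[I_j\theta_j^2]\le(\kappa/M)\,\mathrm E_MI_j.$$
Given $\theta_j$ and the past, $r_j$ is dominated by a Poisson variable with mean $n\theta_j$. Hence the same bound holds for $\mathrm E_M[I_jr_j^2]$. Since $\sum I_j\le\kappa$, the Cauchy–Schwarz inequality gives $\mathrm E_M\Delta^2=O(1/M)$. Both estimators are nondecreasing, so
$$\|\bar A_M-\hat A_{a,c}\|^2\le2\Delta^2+2\hat A_{a,c}(1)^2/M.$$
This proves (i).

The density $f_M$ is $\exp(\int Y\,ds)$ times the product of the prior means of the $\ell_j$. In any cell without events, $e^{-n\theta}\le\ell_j(\theta)\le1$, so this mean lies in $[1-\kappa/M,1]$. For $P_*$-almost all data and all large $M$, each event lies alone in a nonexceptional cell. By (A.2), the factor for an event at $s$ then converges to $a(s)/(c(s)+Y(s))>0$. This proves (ii).

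For (iii), let $R_M\le n(1+1/L)$ be the number of cells containing events. In any such cell $\ell_j(0)=0$, so its factor is exactly proportional to $\varepsilon$. The product of the remaining factors lies in $[(1-\kappa/M)^M,1]$, uniformly in $\varepsilon\le1$. □

### A.2. Proof of Lemma 4.

Consider the design in which $U$ is uniform on $\{0,\dots,n\}$, the first $U$ windows equal $(u,v]$, and the others are empty. Each observed unit has at most one event. Let $X_i$ be its time, or $v$ if there is none. Given $U=j$, the variables $X_1,\dots,X_j$ are i.i.d. with a distribution $H_A$ for which $A_{H_A}=A$ as measures on $(u,v)$. The estimator equals $D_j$ on $(u,v)$ and is deterministic on $[0,u]$.

We use two kinds of test function, with $j<n$ and $\varphi$ continuous on $[u,v]^j$. For the first, let $g$ be Lipschitz on $[u,v]$ with $g(v)=0$, and extend it by constants to $[0,1]$. Put
$$G=(n+1)\{I(U=j)-I(U=j+1)\}\varphi(X^j)g.$$
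The terms involving $\int g\,dA$ or the interval $[0,u]$ cancel. Thus $\Gamma_A(G)=\Psi_G(H_A)$, where
$$\Psi_G(H)=\mathrm E_H[\varphi(X^j)\{D_{j+1}(g)-D_j(g)\}]\tag{A.3}$$
and $\mathrm E_H$ refers to i.i.d. sampling from $H$.

For the second kind, let $j\ge1$, and let $g$ be Lipschitz with compact support in $(u,v')$, where $v'<v$. Take a continuous function $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ on $[u,v']$ and $\zeta(v)=1$. For
$$G=(n+1)I(U=j)\zeta(X_1)\varphi(X^j)g$$
we again have $\Gamma_A(G)=\Psi_G(H_A)$, now with
$$\Psi_G(H)=\mathrm E_H[\zeta(X_1)\varphi(X^j)\{A_H(g)-D_j(g)\}].\tag{A.4}$$
This is read as 0 when $\int\zeta\,dH=0$.

The functions (A.3) and (A.4) do not depend on $n$. We claim that they are continuous on the weakly compact space of all distributions on $[u,v]$. The map $x\mapsto D_x(g)$ is continuous because $g(v)=0$, so only the term containing $A_H(g)$ needs attention. With $z=\int\zeta\,dH$,
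$$\mathrm E_H|\zeta(X_1)A_H(g)|\le\|g\|_\infty\,z\log(1/z).\tag{A.5}$$
This gives continuity where $z=0$. If $z>0$ and $H_l\to H$, then eventually $g(H_l^{-1}(p))=0$ for $p>1-z/2$. Hence $A_{H_l}(g)\to A_H(g)$ by dominated convergence, and the claim follows.

Take finitely many of these test functions $G_1,\dots,G_r$, with $n$ large enough for all of them. The origin belongs to the closed convex hull of
$$\{(\Gamma_A(G_1),\dots,\Gamma_A(G_r)):A\in\mathscr A_0\}.$$
Otherwise a linear combination $G$ would satisfy $\Gamma_A(G)\ge1$ for all $A$. Since $G'$ is bounded, Lemma 1 would then contradict admissibility.

By weak compactness there is a law for $H$ under which $\Psi_{G_1},\dots,\Psi_{G_r}$ all have mean zero. By the finite intersection property, a single law does this for all the functions (A.3) and (A.4).

Under this law, (A.3) says that two finite measures on $[u,v]^j\times[u,v)$ agree on all the products $\varphi g$. They are therefore equal, which is (i). By (A.4) and (A.5),
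$$\mathrm E[\zeta(X_1)A_H(g)\mid X^j]=\zeta(X_1)D_j(g).$$
Multiplication by $I(X_1=v)$ gives (ii). □
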